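# The Category of Node-and-Choice Games Is Rigid up to Utility Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streufert has shown that several styles of extensive-form game are related by isomorphisms in the category **NCG**, so that the corresponding full subcategories are equivalent. This paper proves a converse. Consider an "ample" full subcategory, such as **NCG** itself or the subcategory for choice-sequence, choice-set, perfect-recall, perfect-information, or finite games. Suppose a full and faithful functor from it to **NCG** has in its image a game with just one decision node. Then the functor is given by a unique natural family of game isomorphisms, possibly after one global reversal of all utilities. The same holds when only affine utility transformations are admitted. Hence, up to natural isomorphism, **NCG** has exactly two self-equivalences, and Streufert's translations are unique apart from reversal. The condition on the image cannot be dropped, because **NCG** embeds fully into its perfect-information subcategory.

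*Keywords:* extensive form, equivalence of categories, categorical reconstruction. *Classifications:* JEL C73, MSC 91A70.

## 1. Introduction

### 1.1. The question

Streufert 2020b (henceforth "SG") defines the category **NCG** of node-and-choice games. SG Theorem 3.4 characterizes its isomorphisms as the morphisms which are bijective on nodes, choices, players, and utilities. SG Proposition 3.7 shows that they preserve Nash equilibria. SG Theorems 4.5 and 4.8 then use isomorphisms to translate between styles: every game is isomorphic to a choice-sequence game, and every game with no-absentmindedness is isomorphic to a choice-set game.

These results are expressed through *isomorphic equivalence*. For full subcategories, $\mathbf A\mathrel{\dot\simeq}\mathbf B$ means that each game in either is isomorphic to a game in the other. SG observes that this implies ordinary equivalence of categories.

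On its face, ordinary equivalence is much weaker. It sees only how arrows compose, and does not require a game to resemble its image. So two styles might be equivalent without being isomorphically equivalent, and there might be many translations besides those in SG. This paper determines all the equivalences among the subcategories in SG, and among many others.

### 1.2. Summary

*Rigidity.* Let $-\Gamma$ be the game $\Gamma$ with all utilities negated. Call a game *one-move* if it has exactly one decision node. The main result is Theorem 3.2. It concerns a full and faithful functor $\mathsf E$ from an ample subcategory (Section 3.1) to **NCG**. If some $\mathsf E\Gamma$ is one-move, then either $\mathsf E\Gamma\cong\Gamma$ for every $\Gamma$, or $\mathsf E\Gamma\cong-\Gamma$ for every $\Gamma$. Further, the isomorphisms can be chosen naturally in exactly one way. Thus the bijections of SG Theorem 3.4 are obtained without assuming that there is any morphism between a game and its image. Infinite plays, infinite branching, infinitely many players, and absentmindedness are all allowed.

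*Styles.* Suppose $\mathbf A$ is ample and $\mathbf B$ is any full subcategory containing a one-move game. Then the two are equivalent iff $\mathbf A\mathrel{\dot\simeq}\mathbf B$ or $-\mathbf A\mathrel{\dot\simeq}\mathbf B$ (Corollary 4.1). In particular, the translations of SG Theorems 4.5 and 4.8 are unique up to reversal and natural isomorphism. Also, the strict isomorphic inclusions of SG Corollaries 4.3 and 4.4 hold between categories which are not even abstractly equivalent (Corollary 4.2).

*Expected utility.* SG's first footnote proposes, for future work, a subcategory with only affine utility transformations. Theorem 3.2 holds there as well, and it then recovers each utility function up to the global sign and a positive affine transformation.

*Sharpness.* Theorem 3.3 gives a full and faithful functor from **NCG** into the perfect-information games. So without the one-move condition, a functor can lose even the distinction between perfect and imperfect information.

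*Related literature.* SG builds on Streufert 2018 and 2020a, and extends style equivalences in Kline and Luckraz 2016 and Streufert 2019. The closest later work is Streufert 2021 (revised in 2026). It defines a related category **Gm** and characterizes its monomorphisms and isomorphisms. The 2021 version also proves invariance of subgame perfection and analogues of the style translations. Other categories of games appear in Tohmé and Viglizzo 2023, Duzi, Szeptycki, and Tholen 2024, and Kawamori 2026. I know of no earlier classification of the equivalences between categories of extensive-form games. The proofs here use players who never move, which **NCG** allows and **Gm** does not, and nothing is claimed about **Gm**.

Classifying self-equivalences is a classical problem in other fields. See Freyd 1964 (exercises to Chapter 1), Clark and Bergman 1973 for rings, and Mochizuki 2004 and van Dobben de Bruyn 2019 for schemes. The strategy of identifying small test objects and then recovering structure layer by layer comes from that literature. The treatment of retracts is standard (Borceux 1994, Section 6.5). Theorem 3.3 adapts the edge-replacement technique described in Pultr and Trnková 1980.

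### 1.3. Organization

Section 2 recalls games and morphisms. Section 3 states the main theorem and examines its hypotheses, and Section 4 applies it. Appendix A concerns retracts, Appendix B proves the main theorem, and Appendix C constructs the embedding.

## 2. Preliminaries

### 2.1. Games

A *tree* is a set $T$ with a root $t^o$ and a predecessor function $p$ from $T^+=T\setminus\{t^o\}\neq\varnothing$ to $T$, such that iterating $p$ takes every node to $t^o$. The nodes in $X=p(T^+)$ are *decision nodes*, and the others are *terminal*. Call $t$ a *child* of $p(t)$. Write $s\preceq t$ if $s=p^n(t)$ for some $n\ge0$. A *play* is a maximal chain.

A *game* $\Gamma$ is a tree with the following further data.

- There is a surjection $q$ from $T^+$ onto a set $C$ of *choices*. Distinct children of a node have distinct choices. The feasible sets $F(x)=\{q(t)\mid p(t)=x\}$ of any two decision nodes are equal or disjoint. An *information set* is a maximal set of decision nodes with the same feasible set.
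- There is a set $I$ of *players*, and a *mover* function $m:X\to I$ which is constant on information sets. A player outside $m(X)$ is *vacuous*.
- Each player $i$ has a real-valued *utility function* $U_i$ on the plays.

This restates SG Section 3.1. There $x\otimes c$ is the child of $x$ with choice $c$, and $C_i$ is the union of the $F(x)$ with $m(x)=i$. A game without its utilities is a *form*. As in SG, components inherit the decorations of their game, so that $\Gamma'$ has $T'$, $q'$, and so on.

A game has *perfect information* if its information sets are singletons, or equivalently, if $q$ is injective. It has *perfect recall* if any two nodes in an information set are preceded by the same sequence of their mover's own choices. It has *no-absentmindedness* if no information set contains two distinct comparable nodes. Each of these conditions implies the next. The corresponding full subcategories carry the subscripts $\mathbf p$, $\mathbf{pr}$, and $\tilde{\mathbf a}$.

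### 2.2. Morphisms

A *form morphism* is a pair of functions $\tau:T\to T'$ and $\iota:I\to I'$ such that

- [M1] $\tau(t)$ is a child of $\tau(p(t))$ for each $t\in T^+$,
- [M2] $q(s)=q(t)$ implies $q'(\tau s)=q'(\tau t)$, and
- [M3] $m'(\tau x)=\iota(m(x))$ for each $x\in X$.

For a play $Z$, let $\tau_*Z$ consist of $\tau(Z)$ and the predecessors of $\tau(t^o)$. Call $Z$ *end-preserved* if it is infinite or its last node is sent to a terminal node. This holds iff $\tau_*Z$ is a play (SG Proposition 2.2(c)). Consider the further condition

- [M4] for each $i$ and all end-preserved $Z_0,Z_1$, if $U_i(Z_0)\le U_i(Z_1)$ then $U'_{\iota(i)}(\tau_*Z_0)\le U'_{\iota(i)}(\tau_*Z_1)$.

**Lemma 2.1.** *The morphisms of **NCG** can be identified with the pairs $(\tau,\iota)$ satisfying [M1]–[M4], composed componentwise.*

*Proof.* Besides $\tau$ and $\iota$, a morphism in SG Section 3.2 lists a function $\delta:C\to C'$ and utility transformations $\beta_i$. SG's condition [f2] says that [M1] holds and that $\delta(q(t))=q'(\tau t)$. Since $q$ is surjective, such a $\delta$ exists iff [M2] holds, and it is then unique. SG's [f3] then reduces to [M3]. Finally, [g2]–[g4] say that $\beta_i$ is a weakly increasing function on the utilities of the end-preserved plays, with $\beta_i(U_i(Z))=U'_{\iota(i)}(\tau_*Z)$. Such functions exist iff [M4] holds, and they are then unique. $\square$

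### 2.3. Affine morphisms and reversal

Call a morphism *affine* if it satisfies the following strengthening of [M4].

- [M4a] For each $i$ there are $a\ge0$ and $b$ such that $U'_{\iota(i)}(\tau_*Z)=aU_i(Z)+b$ for every end-preserved $Z$.

If $\tau'\tau$ preserves the end of $Z$, then $\tau$ preserves the end of $Z$, $\tau'$ preserves the end of $\tau_*Z$, and $(\tau'\tau)_*Z=\tau'_*\tau_*Z$ (SG Lemmas A.10 and A.11). Hence the games and affine morphisms make a category $\mathbf{NCG}^{\mathrm{aff}}$.

Throughout, $\mathbf G$ denotes either $\mathbf{NCG}$ or $\mathbf{NCG}^{\mathrm{aff}}$. Morphisms, isomorphisms, and full subcategories are taken in $\mathbf G$. All games lie in a fixed universe, so choices can be made for all games at once.

By inspection, a pair is a morphism $\Gamma\to\Gamma'$ iff it is a morphism $-\Gamma\to-\Gamma'$. Thus for each sign $\varepsilon\in\{1,-1\}$, the rule $\Gamma\mapsto\varepsilon\Gamma$ is an automorphism of $\mathbf G$ which leaves pairs unchanged. Let $\varepsilon\mathbf A$ be the image of a full subcategory $\mathbf A$.

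### 2.4. Three small games

Let $K$ have two nodes, one player, and zero utility. Let $K^+$ be $K$ with an added vacuous player $v$, who also has zero utility. Conditions [M4] and [M4a] are automatic when the source has one play. So the morphisms $K\to\Gamma$ correspond to the nodes $t\in T^+$. Similarly, the morphisms $K^+\to\Gamma$ correspond to the elements of $T^+\times I$. Write $\langle t,i\rangle$ for the one sending the terminal node to $t$ and $v$ to $i$. In the other direction, there is a morphism $\Gamma\to K$ iff $\Gamma$ is one-move.

Finally, let $\Omega$ be the one-player one-move game whose three plays have utilities $0,0,1$. It has one Nash equilibrium, while $-\Omega$ has two. In particular, $\Omega\not\cong-\Omega$.

## 3. The Rigidity Theorem

### 3.1. Ample subcategories

A *probe* is a game with at most three plays, at most one vacuous player, and no player who moves at more than two nodes.

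An *extension* of $\Gamma$ at an information set $H$ is obtained by adding one new choice, and giving each node in $H$ one new terminal child with that choice. The new plays receive arbitrary utilities, and nothing else changes. The inclusion of $\Gamma$ in an extension is an affine morphism.

A nonempty full subcategory $\mathbf S$ is *saturated* if

- [S1] it contains every probe which has a form morphism, injective on nodes, into a game of $\mathbf S$, and
- [S2] it contains every extension of each of its games.

Recall that $\Gamma$ is a *retract* of $\Gamma^*$ if there are morphisms $\Gamma\to\Gamma^*\to\Gamma$ whose composite is the identity. A full subcategory $\mathbf A$ is *ample* if it is included in a saturated $\mathbf S$ each of whose games is a retract of a game in $\mathbf A$.

**Proposition 3.1.** *Choose one condition from each of the following lists.*

- *Information: no restriction, no-absentmindedness, perfect recall, or perfect information.*
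- *Size: no restriction, all plays finite, at most $n$ moves in each play (for a fixed $n\ge1$), or finitely many nodes and players.*

*Then (a) the full subcategory $\mathbf S$ of games satisfying both conditions is saturated. Further, (b) a full subcategory of $\mathbf S$ is ample if it contains an isomorphic copy of each game in $\mathbf S$ that has at least two choices at every decision node.* (Proof A.3.)

Let **CsqG** and **CsetG** be the full subcategories of games whose nodes are, respectively, the sequences and the sets of past choices. Choice-set games have no-absentmindedness, and the isomorphisms in SG Theorems 4.5 and 4.8 leave utilities unchanged. So both subcategories are ample for either choice of $\mathbf G$. So are their restrictions by the listed conditions. Part (b) also accommodates the common convention that every move offers at least two choices.

### 3.2. The theorem

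**Theorem 3.2.** *Let $\mathbf G$ be $\mathbf{NCG}$ or $\mathbf{NCG}^{\mathrm{aff}}$. Suppose $\mathbf A$ is an ample subcategory of $\mathbf G$, and $\mathsf E:\mathbf A\to\mathbf G$ is full and faithful. Then the following are equivalent.*

*(a) $\mathsf E\Gamma$ is one-move for at least one $\Gamma$ in $\mathbf A$.*

*(b) There are a sign $\varepsilon$ and isomorphisms $\alpha_\Gamma:\varepsilon\Gamma\to\mathsf E\Gamma$ such that $\mathsf E\gamma=\alpha_{\Gamma'}\circ\gamma\circ\alpha_\Gamma^{-1}$ for every $\gamma:\Gamma\to\Gamma'$ in $\mathbf A$.*

*When these hold, the sign $\varepsilon$ and the family $(\alpha_\Gamma)$ are unique.* (Proof B.7.)

Call $\varepsilon$ the *sign* of $\mathsf E$. The proof first recovers trees and players, and shows that $\mathsf E$ cannot merge information sets. It next recovers utilities. Here each way in which two plays can diverge yields its own sign, and extensions force these signs to agree. The last step uses the utilities to show that $\mathsf E$ cannot split information sets.

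### 3.3. The hypotheses

Condition (a) is not automatic.

**Theorem 3.3.** *There is a full and faithful functor from $\mathbf{NCG}$ to $\mathbf{NCG_p}$.* (Proof C.1.)

This result concerns monotonic utility transformations. No affine analogue is claimed.

Condition [S2] also cannot be deleted. The perfect-information games with at most two plays satisfy [S1]. Call such a game *uneven* if it has two plays of different cardinalities. Let $\mathsf E$ reverse the uneven games, fix the other games, and leave pairs unchanged. The utility condition on a pair has content only when two end-preserved plays go to distinct plays. In that case the source is uneven iff the target is. So $\mathsf E$ is a full and faithful functor, and it fixes $K$.

Yet $\mathsf E$ has neither sign. An uneven game whose only player has a strict preference is not isomorphic to its reversal, which excludes $\varepsilon=1$. To exclude $\varepsilon=-1$, take two plays of two moves each which diverge at the root. Let the first mover have a strict preference and move again on exactly one of them.

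## 4. Consequences for Full Subcategories

### 4.1. Equivalence and isomorphic equivalence

**Corollary 4.1.** *Suppose $\mathbf A$ is ample and $\mathbf B$ is a full subcategory of $\mathbf G$ containing a one-move game. Then the natural-isomorphism classes of equivalences $\mathbf A\to\mathbf B$ correspond bijectively to the signs $\varepsilon$ for which $\varepsilon\mathbf A\mathrel{\dot\simeq}\mathbf B$. In particular, if $-\mathbf A=\mathbf A$, then $\mathbf A$ and $\mathbf B$ are equivalent iff $\mathbf A\mathrel{\dot\simeq}\mathbf B$.*

*Proof.* An equivalence is full, faithful, and essentially surjective. So it satisfies Theorem 3.2(a), and its sign satisfies $\varepsilon\mathbf A\mathrel{\dot\simeq}\mathbf B$. By the theorem, two equivalences are naturally isomorphic iff they have the same sign. Conversely, suppose $\varepsilon\mathbf A\mathrel{\dot\simeq}\mathbf B$. Choose an isomorphism $\alpha_\Gamma$ from each $\varepsilon\Gamma$ to a game in $\mathbf B$. Then the formula in Theorem 3.2(b) defines an equivalence with sign $\varepsilon$. $\square$

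### 4.2. Styles and information conditions

**Corollary 4.2.** *The following hold, as do their affine counterparts.*

*(a) Up to natural isomorphism, the identity and reversal are the only self-equivalences of $\mathbf{NCG}$, and they are distinct.*

*(b) Up to natural isomorphism, there are exactly two equivalences $\mathbf{NCG}\to\mathbf{CsqG}$, and exactly two equivalences $\mathbf{CsqG}_{\tilde{\mathbf a}}\to\mathbf{CsetG}$. They are the translations of SG Theorems 4.5 and 4.8 and their composites with reversal.*

*(c) No two of $\mathbf{NCG}$, $\mathbf{NCG}_{\tilde{\mathbf a}}$, $\mathbf{NCG_{pr}}$, and $\mathbf{NCG_p}$ are equivalent. Hence $\mathbf{CsqG}$ and $\mathbf{CsetG}$ are not equivalent.*

*Proof.* All these subcategories are ample, are closed under reversal, and contain one-move games. So Corollary 4.1 gives (a) and (b). Since the information conditions are isomorphically invariant, it gives (c) once the four classes are seen to differ.

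A three-node chain with a single choice is absentminded. Next, let a move with two choices be followed by one information set containing both resulting nodes. This game has no-absentmindedness and lacks perfect information. It has perfect recall iff its two movers differ. $\square$

Thus $\mathbf{NCG}$ and $\mathbf{NCG_p}$ embed fully into each other without being equivalent.

### 4.3. Nash equilibria

Reversal does not preserve Nash equilibria. The next result shows that this is the only obstruction, and that one game detects it.

**Corollary 4.3.** *Suppose $\mathbf A$ is ample and contains a game $\Omega'\cong\Omega$. Suppose $\mathsf E:\mathbf A\to\mathbf G$ is full and faithful, and $\mathsf E\Omega'$ is a one-move game with exactly one pure Nash equilibrium. Then $\mathsf E$ has sign $1$, and each $\alpha_\Gamma$ induces a bijection between the pure Nash equilibria of $\Gamma$ and $\mathsf E\Gamma$. If $\mathbf G=\mathbf{NCG}^{\mathrm{aff}}$ and $\Gamma$ is finite, the same holds for mixed Nash equilibria.*

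*Proof.* Theorem 3.2 applies. By SG Proposition 3.7, isomorphisms preserve pure Nash equilibria. This excludes $\mathsf E\Omega'\cong-\Omega$, and then gives the first bijection.

By SG Proposition 3.6, an isomorphism matches each player's pure strategies bijectively and compatibly with the plays they generate. An affine isomorphism also relates each player's utilities by a positive affine map. So it preserves comparisons of expected utility. $\square$

## Appendix A. For Retracts

**Lemma A.1.** *Idempotents split in $\mathbf G$. That is, if $e:\Gamma\to\Gamma$ satisfies $ee=e$, then there are $r:\Gamma\to\Gamma_0$ and $s:\Gamma_0\to\Gamma$ with $sr=e$ and $rs=\mathrm{id}$.*

*Proof.* Write $e=(\tau,\iota)$, and let $\delta$ be its choice transformation. Let $k(t)$ count the strict predecessors of $t$. By [M1], $k(\tau t)=k(t)+k(\tau t^o)$. So idempotence implies that $\tau$ fixes the root.

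Let $T_0$, $I_0$, and $C_0$ be the fixed points of $\tau$, $\iota$, and $\delta$. Then $T_0$ is closed under $p$. If $x\in T_0\cap X$, then $m(x)\in I_0$, and $\tau$ sends the children of $x$ to fixed children of $x$. So $T_0$ is a tree with decision nodes $T_0\cap X$, and its plays are plays of $T$. A child of a fixed node is fixed iff its choice is in $C_0$. Thus the feasible sets in $T_0$ are the sets $F(x)\cap C_0$, and any two are equal or disjoint.

Hence restricting $\Gamma$ to $T_0$ and $I_0$ gives a game $\Gamma_0$. Let $s$ be the inclusion, and let $r$ be $(\tau,\iota)$ with target $\Gamma_0$. Then $s$ is an affine morphism. Also $r$ is a morphism, because it has the same end-preserved plays as $e$, with the same images. $\square$

The next lemma is standard, and is proved for completeness.

**Lemma A.2.** *Let $\mathbf A\subseteq\mathbf S$ be full subcategories such that each game in $\mathbf S$ is a retract of one in $\mathbf A$.*

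*(a) Each full and faithful $\mathsf E:\mathbf A\to\mathbf G$ extends to a full and faithful functor on $\mathbf S$.*

*(b) Given functors $\mathsf F,\mathsf F':\mathbf S\to\mathbf G$, each natural isomorphism between their restrictions to $\mathbf A$ extends uniquely to $\mathbf S$.*

*Proof.* For each $\Gamma$ in $\mathbf S$, choose $\Gamma^*$ in $\mathbf A$, $s:\Gamma\to\Gamma^*$, and $r:\Gamma^*\to\Gamma$ with $rs=\mathrm{id}$. Let $e=sr$. Primes mark the corresponding data for $\Gamma'$. When $\Gamma$ is in $\mathbf A$, make this choice and the next one with identities.

(a) By Lemma A.1, split $\mathsf Ee$ as $\bar s\bar r$ through a game $\bar{\mathsf E}\Gamma$. The rule $\gamma\mapsto s'\gamma r$ is a bijection from the morphisms $\Gamma\to\Gamma'$ onto the morphisms $g$ with $g=e'ge$. Next, $\mathsf E$ maps these bijectively onto the morphisms $h$ with $h=(\mathsf Ee')h(\mathsf Ee)$. Finally, $h\mapsto\bar r'h\bar s$ maps those bijectively onto the morphisms $\bar{\mathsf E}\Gamma\to\bar{\mathsf E}\Gamma'$. The composite of the three bijections preserves composition and identities.

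(b) Naturality forces $\alpha_\Gamma=(\mathsf F'r)\,\alpha_{\Gamma^*}(\mathsf Fs)$. This family is natural at $\gamma$ because the given family is natural at $s'\gamma r$. By uniqueness, the extension of $\alpha^{-1}$ is its inverse. $\square$

**Proof A.3** (for Proposition 3.1). (a) The game $K$ is in $\mathbf S$. An extension changes neither the information sets nor the choices preceding any decision node, and it only adds terminal children to existing decision nodes. So [S2] holds.

For [S1], let a probe $\Delta$ have a form morphism, injective on nodes, into $\Gamma$. Each size condition passes from $\Gamma$ to $\Delta$ (for finiteness, recall that $\Delta$ has at most one vacuous player). By [M1] and [M2], distinct nodes in one information set go to distinct nodes in one information set, and comparable nodes stay comparable. So perfect information and no-absentmindedness pass to $\Delta$.

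If $\Gamma$ has perfect recall, then $\Delta$ has no-absentmindedness. A nonsingleton information set of $\Delta$ then consists of two incomparable nodes, and their mover moves nowhere else. So $\Delta$ has perfect recall.

(b) Take $\Gamma$ in $\mathbf S$, and select a feasible choice $c_H$ at each information set $H$. Form $\Gamma^*$ by extending $\Gamma$ at all its information sets simultaneously. Let $r$ fix the old nodes and players, and send the new child of $x\in H$ to the child of $x$ with choice $c_H$. If the latter is terminal, give the new play the utilities of the play ending there. Otherwise give it zero utilities.

Then $r$ is a form morphism which keeps the utilities of all end-preserved plays. So $\Gamma$ is a retract of $\Gamma^*$. The game $\Gamma^*$ is in $\mathbf S$ by the argument for [S2], and it has at least two choices at every decision node. $\square$

## Appendix B. For the Rigidity Theorem

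### B.1. Setting

Until Proof B.7, assume that $\mathbf S$ is saturated, that $\mathsf E:\mathbf S\to\mathbf G$ is full and faithful, and that some game in its image is one-move. By [S1], $\mathbf S$ contains $K$ and $K^+$. The superscript $E$ marks the components of $\mathsf E\Gamma$ and $\mathsf E\gamma$.

To *adjust* $\mathsf E$ is to replace each $\mathsf E\Gamma$ by an isomorphic game and to conjugate each $\mathsf E\gamma$ accordingly. The result is naturally isomorphic to $\mathsf E$ and satisfies the same assumptions.

Utilities can be *pulled back* along any form morphism $(\tau,\iota)$ into a game $\Gamma$. Give source player $j$ the utility $U_{\iota(j)}(\tau_*Z)$ if $Z$ is end-preserved, and $0$ otherwise. This makes $(\tau,\iota)$ an affine morphism.

Suppose $R\subseteq T$ has at least two nodes, has a least node, and contains the predecessor of each of its other nodes. Let $\Gamma[R]$ be the perfect-information game on the tree $R$ with a separate player for each decision node. Its *canonical morphism* to $\Gamma$ is the inclusion on nodes and sends the player at $x$ to $m(x)$. Its utilities are pulled back. Define $\Gamma[R,i]$ in the same way, with an added vacuous player $v$ who is sent to $i$. If $\Gamma$ is in $\mathbf S$ and $R$ has at most three plays, then both games are in $\mathbf S$ by [S1].

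### B.2. Trees and players

**Lemma B.1.** *$\mathsf EK\cong K$. Further, after adjustment, each $\mathsf E\Gamma$ has the same tree as $\Gamma$, and $\tau^E=\tau$ for each morphism.*

*Proof.* *Claim 1: $\mathsf EK\cong K$, and $\mathsf E\Gamma$ is one-move iff $\Gamma$ is.* Let $\mathsf E\Delta$ be one-move. Any morphism $K\to\Delta$ yields morphisms $\mathsf EK\to\mathsf E\Delta\to K$. There is also a morphism $K\to\mathsf EK$. The only endomorphism of $K$ is the identity, and by fullness the same is true of $\mathsf EK$. So $\mathsf EK\cong K$. The second assertion follows because being one-move means having a morphism to $K$.

By Claim 1, $\mathsf E$ induces a bijection from the morphisms $K\to\Gamma$ onto the morphisms $K\to\mathsf E\Gamma$. In other words, it induces bijections $\eta_\Gamma:T^+\to(T^E)^+$, and for each morphism $\Gamma\to\Gamma'$ these satisfy
$$\tau^E\circ\eta_\Gamma=\eta_{\Gamma'}\circ\tau.\tag{1}$$

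*Claim 2: If $p(s)=p(t)$, then $p^E(\eta_\Gamma s)=p^E(\eta_\Gamma t)$.* The game $V=\Gamma[\{p(s),s,t\}]$ is one-move, and hence so is $\mathsf EV$. Thus $\eta_Vs$ and $\eta_Vt$ have the same predecessor. Now apply (1) and [M1] along the canonical morphism.

*Claim 3: If $s=p(t)\in T^+$, then $\eta_\Gamma s=p^E(\eta_\Gamma t)$.* Let $L=\Gamma[\{p(s),s,t\}]$. The game $\mathsf EL$ has two nonroot nodes and is not one-move. So one of $\eta_Ls$ and $\eta_Lt$ is the predecessor of the other.

Suppose $\eta_Lt=p^E(\eta_Ls)$. Let $Y$ be an extension of $L$ at $\{s\}$, with new node $t'$. There are two morphisms $L\to Y$ fixing $s$, which send $t$ to $t$ and to $t'$ respectively. By (1) and [M1], both $\eta_Yt$ and $\eta_Yt'$ equal $p^E(\eta_Ys)$. This contradicts the injectivity of $\eta_Y$. So $\eta_Ls=p^E(\eta_Lt)$, and the claim follows along the canonical morphism.

*Conclusion.* By Claim 2, the images of the children of $t^o$ have a common predecessor. Define $\eta_\Gamma t^o$ to be that node. By Claim 3, it strictly precedes every nonroot node of $T^E$, so it is the root. Hence $\eta_\Gamma$ is an isomorphism of trees. By [M1], equation (1) also holds at the root. Adjust $\mathsf E$ by renaming nodes along $\eta_\Gamma^{-1}$. $\square$

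**Lemma B.2.** *After further adjustment, each $\mathsf E\Gamma$ also has the same players and mover function as $\Gamma$, and $\iota^E=\iota$ for each morphism.*

*Proof.* The endomorphisms of a two-node game correspond to the self-maps of its player set which fix the mover. Since $K^+$ has exactly two endomorphisms, so does $\mathsf EK^+$. Thus $\mathsf EK^+$ has exactly one vacuous player.

Let $\pi^\Gamma_t(i)$ be the image of that player under $\mathsf E\langle t,i\rangle$. Because $\mathsf E$ is full and faithful and keeps node transformations, each $\pi^\Gamma_t:I\to I^E$ is a bijection. Since $(\tau,\iota)\circ\langle t,i\rangle=\langle\tau t,\iota i\rangle$,
$$\iota^E\circ\pi^\Gamma_t=\pi^{\Gamma'}_{\tau t}\circ\iota.\tag{2}$$
Apply (2) to the morphism $K\to\Gamma$ at $t$. Since the only player of $\mathsf EK$ is its mover, [M3] gives
$$\pi^\Gamma_t(m(p(t)))=m^E(p(t)).\tag{3}$$

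It remains to show that $\pi^\Gamma_t$ does not depend on $t$. Call distinct $s,t\in T^+$ *adjacent* if they have the same predecessor or one is a child of the other. Any two nonroot nodes are joined by a finite sequence of adjacencies. So it suffices to treat adjacent $s$ and $t$.

Take $i\in I$, and let $R=\{p(s),p(t),s,t\}$ and $\Delta=\Gamma[R,i]$. Apply (2) to the inclusion $\Gamma[R]\to\Delta$. It shows that $\pi^\Delta_s$ and $\pi^\Delta_t$ map the set of players other than $v$ onto the same set, namely the range of $\iota^E$. Since both are bijections, they agree at $v$. Now (2), applied to the canonical morphism $\Delta\to\Gamma$, gives $\pi^\Gamma_s(i)=\pi^\Gamma_t(i)$.

Adjust $\mathsf E$ by renaming players along the inverse of this common bijection. Then (2) and (3) give the result. $\square$

From now on $\Gamma$ and $\mathsf E\Gamma$ can differ only in their choices and utilities. Since $\mathsf E$ is a full functor which leaves pairs unchanged, the following holds for all $\Gamma$ and $\Gamma'$ in $\mathbf S$:
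$$(\tau,\iota)\text{ is a morphism }\Gamma\to\Gamma'\iff(\tau,\iota)\text{ is a morphism }\mathsf E\Gamma\to\mathsf E\Gamma'.\tag{4}$$

**Lemma B.3.** *Nodes which share an information set in $\mathsf E\Gamma$ also share one in $\Gamma$. In particular, $\mathsf E$ preserves perfect information.*

*Proof.* Suppose $x$ and $y$ share an information set in $\mathsf E\Gamma$ but not in $\Gamma$. Extend $\Gamma$ to $\Gamma'$ at the information set of $x$. Then $x$ has a new child $u$, and $y$ has no new child.

In $\mathsf E\Gamma$, each child of $y$ shares its choice with an old child of $x$. By (4) and [M2] for the inclusion, this remains true in $\mathsf E\Gamma'$. So $x$ and $y$ have the same feasible set in $\mathsf E\Gamma'$. Hence $u$ shares its choice with a child of $y$, and therefore with an old child of $x$. But distinct children of $x$ have distinct choices. $\square$

### B.3. Utilities

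**Lemma B.4.** *There is one sign $\varepsilon$ such that, for every $\Gamma$ in $\mathbf S$ and every player $i$, the functions $U^E_i$ and $\varepsilon U_i$ order the plays in the same way.*

*Proof.* Consider distinct plays $Z_0$ and $Z_1$ of a game. Their *fork* consists of their last common node and their later nodes. Their *type* is $(n_0,n_1)$, where $n_k\in\{1,2,\dots,\infty\}$ counts the later nodes of $Z_k$. Let $\sigma(i)\in\{-1,0,1\}$ be the sign of $U_i(Z_1)-U_i(Z_0)$, and define $\sigma^E(i)$ similarly. Write $a\rhd b$ if $b\in\{a,0\}$. This is a partial order on $\{-1,0,1\}$.

Fix a type which occurs in $\mathbf S$. Take the form of $\Gamma[R,i]$ for a fork $R$ of that type, and let $J$ be its set of nonvacuous players. For $\rho\in\{-1,0,1\}^J$ and $a\in\{-1,0,1\}$, define a game $W(\rho,a)$ on this form. Its first play gives everyone $0$. Its second play gives $\rho_j$ to each $j\in J$ and gives $a$ to $v$. These games are in $\mathbf S$ by [S1].

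By Lemma B.3, each $\mathsf EW(\rho,a)$ has perfect information. So [M2] is automatic for pairs out of $W(\rho,a)$ or $\mathsf EW(\rho,a)$. Every such pair used below satisfies [M1] and [M3], and carries the two source plays to the two target plays under consideration. For either choice of $\mathbf G$, it is therefore a morphism iff
$$(\text{sign of }j\text{ in the source})\rhd(\text{sign of }\iota(j)\text{ in the target})\quad\text{for each source player }j.\tag{5}$$

Let $\varphi(\rho,a)$ be the sign of $v$ in $\mathsf EW(\rho,a)$. For $j\in J$, let $\theta_j$ be the pair which sends $v$ to $j$ and fixes everything else.

*Claim 1: There is a sign $\varepsilon$ with $\varphi(\mathbf 0,a)=\varepsilon a$ for all $a$.* For any $a$, $b$, and $j$, the pair $\theta_j$ is a morphism $W(\mathbf 0,a)\to W(\mathbf 0,b)$. By (4), (5), and the antisymmetry of $\rhd$, the signs of the members of $J$ in $\mathsf EW(\mathbf 0,a)$ do not depend on $a$.

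Thus the identity pair is a morphism $\mathsf EW(\mathbf 0,a)\to\mathsf EW(\mathbf 0,b)$ iff $\varphi(\mathbf 0,a)\rhd\varphi(\mathbf 0,b)$. By (4), this holds iff $a\rhd b$. So $\varphi(\mathbf 0,\cdot)$ is an automorphism of the partial order $\rhd$. The only automorphisms are $a\mapsto a$ and $a\mapsto-a$.

*Claim 2: $\varphi(\rho,a)=\varepsilon a$ for all $\rho$ and $a$.* The identity pair is a morphism $W(\rho,a)\to W(\mathbf 0,a)$. So $\varphi(\rho,a)\rhd\varepsilon a$, which settles the case $a\ne0$. The identity pair is also a morphism from each of $W(\rho,1)$ and $W(\rho,-1)$ to $W(\rho,0)$. So both $1\rhd\varphi(\rho,0)$ and $-1\rhd\varphi(\rho,0)$. Hence $\varphi(\rho,0)=0$.

*Claim 3: For any $\Gamma$ in $\mathbf S$, any two plays of the fixed type, and any player $i$, we have $\varepsilon\sigma(i)\rhd\sigma^E(i)$.* Let $\tau$ identify the tree of $W$ with the fork. Let $\iota$ send $v$ to $i$, and be determined on $J$ by [M3]. Put $\rho_j=\sigma(\iota(j))$. Then $(\tau,\iota)$ is a morphism $W(\rho,\sigma(i))\to\Gamma$. Apply (4), (5), and Claim 2.

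*Claim 4: For every $\rho$, each $j\in J$ has sign $\varepsilon\rho_j$ in $\mathsf EW(\rho,0)$.* By Claim 3, the sign is $\varepsilon\rho_j$ or $0$. If it is $0$, then $\theta_j$ is an endomorphism of $\mathsf EW(\rho,0)$. By (4) it is an endomorphism of $W(\rho,0)$, so $\rho_j=0$.

*Claim 5: In Claim 3, $\sigma^E(i)=\varepsilon\sigma(i)$.* It suffices to show that $\sigma^E(i)=0$ implies $\sigma(i)=0$. Suppose $\sigma^E(i)=0$, and take $\tau$, $\iota$, and $\rho$ as in Claim 3. Regard $(\tau,\iota)$ as a pair from $\mathsf EW(\rho,0)$ to $\mathsf E\Gamma$. Condition (5) holds at $v$ by supposition. It holds at $j\in J$ by Claim 4, and by Claim 3 for the player $\iota(j)$. So (4) makes the pair a morphism $W(\rho,0)\to\Gamma$. Hence $\sigma(i)=0$.

*Conclusion.* Claim 5 provides a sign $\varepsilon(n_0,n_1)$ for each type which occurs in $\mathbf S$. It remains to show that these signs agree. Let $Z_0$ and $Z_1$ be the plays of $W(\mathbf 0,1)$. Extend this game twice at the root, with new plays $Z'_0$ and $Z'_1$ giving $v$ the utilities $0$ and $1$. By Claim 5 for the type of $(Z_k,Z'_k)$, player $v$ is still indifferent between $Z_k$ and $Z'_k$ after $\mathsf E$ is applied. Since $(Z'_0,Z'_1)$ has type $(1,1)$, it follows that $\varepsilon(n_0,n_1)=\varepsilon(1,1)$. $\square$

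If $\varepsilon=-1$, compose $\mathsf E$ with reversal. This preserves (4) and Lemma B.3. So, until Proof B.7, assume $\varepsilon=1$.

**Lemma B.5.** *After further adjustment, $U^E_i=U_i$ for every $\Gamma$ and $i$.*

*Proof.* If $\mathbf G=\mathbf{NCG}$, Lemma B.4 shows that replacing each $U_i^E$ by $U_i$ gives a game isomorphic to $\mathsf E\Gamma$ by the identity pair. So assume $\mathbf G=\mathbf{NCG}^{\mathrm{aff}}$. The same replacement works once each $U^E_i$ is shown to be a positive affine transform of $U_i$.

Call $Q=(i;Z_0,Z_1,Z_2)$ *admissible* if $U_i(Z_0)<U_i(Z_1)$. Its *ratio* is
$$\lambda(Q)=\frac{U_i(Z_2)-U_i(Z_0)}{U_i(Z_1)-U_i(Z_0)}.$$
By Lemma B.4, $Q$ is also admissible in $\mathsf E\Gamma$, where it has a ratio $\lambda^E(Q)$. An affine morphism which carries one admissible quadruple to another preserves $\lambda$. By (4), it preserves $\lambda^E$ as well.

Let $D(u_0,\dots,u_n)$ be the one-move game with $n+1$ plays whose mover always gets $0$ and whose one vacuous player $v$ gets the listed utilities. It is in $\mathbf S$ by [S1] and [S2]. Let $f(x)$ be the value of $\lambda^E$ for $v$ and the three plays of $D(0,1,x)$.

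*Claim 1: $\lambda^E(Q)=f(\lambda(Q))$ for every admissible $Q$ in every $\Gamma$.* Extend $\Gamma$ three times at the information set of the root, to obtain $\Gamma'$. Let $Z'_0,Z'_1,Z'_2$ be the plays ending at the root's new children, and arrange that $Z'_k$ gives $i$ the utility $U_i(Z_k)$.

Both ratios of $Q$ are preserved by the inclusion into $\Gamma'$. They are unchanged when each $Z_k$ is replaced by $Z'_k$, because Lemma B.4 preserves ties. Let $R$ consist of the root and its three new children. By the canonical morphism, the two ratios equal those of $v$ and the three plays in $\Gamma'[R,i]$. Finally, matching these three plays in order, and sending $v$ to $v$, gives an affine morphism $\Gamma'[R,i]\to D(0,1,\lambda(Q))$.

*Claim 2: $f$ is the identity.* By Lemma B.4, $f(0)=0$ and $f(1)=1$. Take $x<y$, and consider $D(0,1,x,y,\frac{x+y}2)$. Normalize $U^E_v$ so that its first two values are $0$ and $1$. By Claim 1, its other values are $f(x)$, $f(y)$, and $f(\frac{x+y}2)$. So Lemma B.4 shows that $f$ is strictly increasing. Claim 1 for the last three plays gives
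$$f\Big(\frac{x+y}2\Big)=(1-\mu)f(x)+\mu f(y),\qquad\text{where }\mu=f(\tfrac12)\in(0,1).$$

Hence $f(\frac14)=\mu^2$ and $f(\frac34)=2\mu-\mu^2$. Taking $x=\frac14$ and $y=\frac34$ then gives $\mu=3\mu^2-2\mu^3$, that is, $\mu(1-\mu)(1-2\mu)=0$. So $\mu=\frac12$, and the display is Jensen's equation. Thus $f$ fixes every integer, and then every dyadic rational. Since it is increasing, it fixes every real number.

*Conclusion.* If $U_i$ is constant, so is $U^E_i$. Otherwise fix $Z_0$ and $Z_1$ with $U_i(Z_0)<U_i(Z_1)$, and let $Z_2$ vary in Claims 1 and 2. $\square$

### B.4. Choices

**Lemma B.6.** *For every $\Gamma$ in $\mathbf S$ and all $s,t\in T^+$, $q(s)=q(t)$ iff $q^E(s)=q^E(t)$.*

*Proof.* For the forward direction, suppose $s\ne t$ and $q(s)=q(t)$. Then $x=p(s)$ and $y=p(t)$ are distinct nodes in one information set, so $m(x)=m(y)$. Let $r$ be the last node which weakly precedes both $x$ and $y$. Let
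$$R=\{u\in T\mid r\preceq u\preceq s\text{ or }r\preceq u\preceq t\}.$$

*Case 1: $x$ and $y$ are incomparable, or $s\preceq y$, or $t\preceq x$.* Then in $R$, the only child of $x$ is $s$ and the only child of $y$ is $t$. Let $P_0$ be the perfect-information game on $R$ with one player at both $x$ and $y$, and a separate player at each other decision node. Let $P$ be the same, except that $s$ and $t$ share a choice. For both games, inclusion gives a form morphism into $\Gamma$. Pull the utilities back along it. Both games are probes, so both are in $\mathbf S$.

The identity pair $P\to P_0$ violates [M2]. By (4), it is not a morphism $\mathsf EP\to\mathsf EP_0$. These two games have the same tree, players, movers, and utilities. So the failure must again be in [M2], and $\mathsf EP$ lacks perfect information. By Lemma B.3, $\{x,y\}$ is therefore an information set of $\mathsf EP$. So $s$ and $t$ share a choice in $\mathsf EP$. By (4) and [M2] for $P\to\Gamma$, they share a choice in $\mathsf E\Gamma$.

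*Case 2: otherwise.* By symmetry, assume $x\prec y$. Let $d$ be the child of $x$ with $d\preceq y$, so that $d\neq s$. Let $d'$ be the child of $y$ with $q(d')=q(d)$, so that $d'\ne t$.

Define $P$ on $R\cup\{d'\}$ as follows. The nodes $s$ and $t$ share a choice, the nodes $d$ and $d'$ share another, and no other choices are shared. Players are assigned as in Case 1, and utilities are pulled back from $\Gamma$. Then $P$ is a probe with three plays, so it is in $\mathbf S$.

Case 1, applied to the game $P$ and the nodes $d$ and $d'$, shows that they share a choice in $\mathsf EP$. So $x$ and $y$ have the same feasible set in $\mathsf EP$. Each has exactly two children there, so $s$ and $t$ share the remaining choice. As before, they then share a choice in $\mathsf E\Gamma$.

For the reverse direction, suppose $q^E(s)=q^E(t)$. By Lemma B.3, $p(s)$ and $p(t)$ share an information set in $\Gamma$. So $p(t)$ has a child $t^*$ with $q(t^*)=q(s)$. The forward direction gives $q^E(t^*)=q^E(s)=q^E(t)$. Hence $t^*=t$. $\square$

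**Proof B.7** (for Theorem 3.2). Let $\mathbf S$ be a saturated subcategory which shows that $\mathbf A$ is ample.

*(b)$\Rightarrow$(a).* The game $K$ is a retract of some $\Gamma$ in $\mathbf A$. This $\Gamma$ has a morphism to $K$, so it is one-move. Hence so is $\mathsf E\Gamma\cong\varepsilon\Gamma$.

*(a)$\Rightarrow$(b).* Extend $\mathsf E$ to $\mathbf S$ by Lemma A.2(a). Apply Lemmas B.1–B.6, with $\varepsilon$ from Lemma B.4. After adjustment, $\varepsilon\mathsf E\Gamma$ differs from $\Gamma$ only in the names of its choices, and $\varepsilon\mathsf E$ leaves pairs unchanged. So the identity pairs are natural isomorphisms $\Gamma\to\varepsilon\mathsf E\Gamma$. Now multiply by $\varepsilon$, undo the adjustments, and restrict to $\mathbf A$.

*Uniqueness.* By Lemma A.2(b), any family as in (b) extends to $\mathbf S$. By [S2], $\mathbf S$ contains $\Omega$. Since $\Omega\not\cong-\Omega$, the sign is unique.

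Two families with that sign differ by a natural automorphism of the functor $\Gamma\mapsto\varepsilon\Gamma$ on $\mathbf S$. Its component at $K^+$ is the identity, because $K^+$ has no other automorphism. Naturality at $\langle t,i\rangle$ then shows that its component at $\Gamma$ fixes every $t\in T^+$ and every $i\in I$. So every component is an identity. $\square$

## Appendix C. For the Embedding

**Proof C.1** (for Theorem 3.3). Given $\Gamma$, define a perfect-information game $\Gamma^\flat$ whose player set is the disjoint union $I\sqcup C$. For each $t\in T^+$, replace the edge from $p(t)$ to $t$ by the path
$$p(t)\to t^1\to t^2\to t.$$
For each $t\in T^+$ and $i\in I$, also attach the side branch
$$t^1\to(t,i)^1\to(t,i)^2\to(t,i)^3.$$
The mover is $m(x)$ at each $x\in X$, is $i$ at $(t,i)^1$, and is $q(t)$ at each of $t^1$, $t^2$, and $(t,i)^2$.

Each play $Z$ of $\Gamma$ yields a *main* play $Z^\flat$. The other plays are *side* plays, which end at the nodes $(t,i)^3$. A player $i\in I$ gets $\exp U_i(Z)$ from $Z^\flat$ and $0$ from each side play. A player in $C$ always gets $0$.

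Let $(\tau,\iota)$ be a form morphism from $\Gamma$ to $\Gamma'$, with choice transformation $\delta$. Define $\iota^\flat=\iota\sqcup\delta$, and define $\tau^\flat$ by
$$t\mapsto\tau t,\qquad t^k\mapsto(\tau t)^k,\qquad(t,i)^k\mapsto(\tau t,\iota i)^k.$$
By inspection, $(\tau^\flat,\iota^\flat)$ is a form morphism. The construction is injective, and it respects identities and composition.

*Claim 1: $(\tau^\flat,\iota^\flat)$ satisfies [M4] iff $(\tau,\iota)$ does.* Every side play is end-preserved and goes to a side play. A main play $Z^\flat$ is end-preserved iff $Z$ is, and it then goes to $(\tau_*Z)^\flat$. Players in $C$ go to players in $C'$, who are indifferent. For players in $I$ and $I'$, the side plays are tied and rank strictly below every main play. So [M4] restricts only the main plays, where it is the original condition.

*Claim 2: Every form morphism $(\psi,\kappa)$ from $\Gamma^\flat$ to $\Gamma'^\flat$ equals some $(\tau^\flat,\iota^\flat)$.* In $\Gamma'^\flat$, two consecutive decision nodes have the same mover only if they are $u^1$ and $u^2$ for some nonroot $u\in T'$. So for each $t\in T^+$, [M1] and [M3] provide such a $u$ with
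$$\psi(t^1)=u^1,\qquad\psi(t^2)=u^2,\qquad\kappa(q(t))=q'(u).$$
It follows that $\psi(t)=u$ and $\psi(p(t))=p'(u)$. Thus $\psi$ restricts to a function $\tau:T\to T'$ satisfying [M1]. The equation $\kappa(q(t))=q'(\tau t)$ gives [M2], and shows that $\kappa$ agrees with $\delta$ on $C$.

Next take $i\in I$. The image of $(t,i)^1$ is a child of $u^1$. If it were $u^2$, then the decision node $(t,i)^2$ would go to $u$. The mover at $u$ would then be both a member of $I'$ and equal to $\kappa(q(t))\in C'$, which is impossible. So the image is $(u,i')^1$ for some $i'\in I'$, and [M3] gives $\kappa(i)=i'$. The rest of the side branch is then determined by [M1].

Hence $\kappa$ restricts to a function $\iota:I\to I'$. The pair $(\tau,\iota)$ inherits [M3], and $(\psi,\kappa)=(\tau^\flat,\iota^\flat)$.

*Conclusion.* By Claim 1, the construction is a faithful functor from $\mathbf{NCG}$ to $\mathbf{NCG_p}$. By Claims 1 and 2, it is full. $\square$
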